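# Minimax bias for the conditional stable tail dependence function under cellwise contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how robust an estimator of the bivariate conditional stable tail dependence function can be when a fixed fraction $\varepsilon$ of the responses, selected at random, has one component replaced by an arbitrary value. The clean distribution is assumed to be, at all levels, at least as dependent as a given symmetric tail model. With known margins, the minimax asymptotic bias is of order $\varepsilon$. With unknown margins, it is governed by a Legendre transform of that model, and is of order $\varepsilon^{1-1/r}$ for the logistic model with parameter $r$. In the logistic case, we obtain the exact minimax bias for the extremal coefficient, for all small $\varepsilon$, if it is known which component is unreliable. If this is not known, we obtain it up to a factor $1+o(1)$. We also derive sharp orders under a second order bound, when casewise outliers are present as well.

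**Keywords** Cellwise outliers · Local estimation · Minimax bias · Robustness · Stable tail dependence function

## 1 Introduction

Extremal dependence is estimated from the few largest observations, which are the ones most exposed to gross errors. Goegebeur et al. (2023), hereafter GGQ, proposed for this reason a minimum density power divergence estimator of the conditional stable tail dependence function. They proved that on clean data it has the same limit distribution whether the margins are known or not, and they assessed its robustness by simulation. We ask how small the bias of *any* estimator can be when the fraction of outliers stays fixed. We are guided by their housing data, where each of the two outliers combines a very large living area with a price that is not credible, so that a single component is in doubt.

Let $(Y^{(1)},Y^{(2)})$ be a response with continuous conditional survival functions $\overline F_j(\cdot|x)$ given a covariate $X\in\mathbb R^d$. Its survival copula and its tail copula are
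$$C(u,v|x):=\mathbb P\big(\overline F_1(Y^{(1)}|X)\le u,\ \overline F_2(Y^{(2)}|X)\le v\,\big|\,X=x\big),\qquad R(u,v|x):=\lim_{p\downarrow0}\frac{C(pu,pv|x)}p .$$
The target is $L(y|x_0)=y_1+y_2-R(y|x_0)$, for a fixed $x_0$ and $y=(y_1,y_2)\in(0,1]^2$. The value $L(1,1|x_0)\in[1,2]$ is the extremal coefficient.

In the model of GGQ, $R$ is continuous and
$$C(u,v|x)=R(u,v|x)\{1+\delta(u,v|x)\},\qquad (u,v)\in(0,1]^2. \tag{1}$$
The function $\delta$ has constant sign near the origin. The ratio $\delta(pu,pv|x)/\delta(p,p|x)$ converges as $p\downarrow0$, uniformly on bounded sets, to a function which is continuous up to the axes and homogeneous of order $\beta(x)>0$. Their Assumption $(\mathcal D_t)$, read on the part of a ray lying in the unit square, states that
$$\delta(u/z,v/z|x)=\delta(u,v|x)\exp\Big(\int_1^z\frac{e(s|x)}s\,ds\Big),\qquad z\ge1,\quad\max(u,v)=1, \tag{2}$$
where $e(\cdot|x)$ depends on the ray, is continuous and tends to $-\beta(x)$. We call a survival copula *regular* if it is free of $x$, satisfies these conditions on all rays, and has $\delta>0$.

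One consequence of (2) will be decisive. If $\max(u,v)=1$, then $C=\min(u,v)\ge R$, so $\delta\ge0$ there, and (2) carries this sign along the ray. Imposing (2) on all rays therefore gives
$$C(u,v|x)\ge R(u,v|x)\qquad\text{on all of }[0,1]^2. \tag{3}$$

Contamination is modelled as follows. To $n$ independent copies of $(Y^{(1)},Y^{(2)},X)$ we attach independent marks $D_i$, independent of the sample and equal to $0,1,2$ with probabilities $1-\varepsilon-\kappa,\ \varepsilon,\ \kappa$, where $\varepsilon+\kappa<1/2$. An adversary, who sees the sample and the marks, may replace at most $D_i$ components of the $i$th response by arbitrary real numbers. We observe the covariates and the resulting responses $(\widetilde Y_i^{(1)},\widetilde Y_i^{(2)})$, but not the marks. Following Huber (1964), the minimax asymptotic bias over a class $\mathcal P$ of clean distributions is
$$B(y):=\inf_{(\widehat L_n)}\ \sup_{P\in\mathcal P}\ \limsup_{n\to\infty}\ \sup_{\text{adversary}}\ \mathbb E\big|\widehat L_n-L(y|x_0)\big| .$$
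Estimators may depend on $\mathcal P$, $\varepsilon$ and $\kappa$. We write $B^0(y)$ if they may also use the margins, and $B^1(y)$ if $\kappa=0$ and only the first component can be altered. Throughout, $\theta:=\varepsilon/(1-\varepsilon)$.

The related literature is as follows. Divergence-based estimators of extremal dependence were studied by Dutang et al. (2014), Ghosh (2014) and Escobar-Bach et al. (2017, 2018). To our knowledge, their robustness has been examined only through influence functions and simulations. Drees and Huang (1998) give optimal rates for clean data. Engelke and Ivanovs (2017) bound the Pickands function over neighborhoods of a spectral measure, with standardized margins, whereas our difficulty is that the standardization itself is corrupted. Cellwise contamination goes back to Alqallaf et al. (2009); see also Loh and Tan (2018) and Hubert et al. (2026). That work concerns location, scatter and related parameters of the bulk of the distribution. Our lower bounds use the classical device of two distributions with a common contamination (Huber 1964; He and Simpson 1993; Chen et al. 2018). Our contribution lies in the least favorable pairs and in two estimators which match them.

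In Sect. 2 we treat known margins as a benchmark. Sect. 3 deals with unknown margins and one unreliable component, and Sect. 4 with the case where either component may be wrong. Explicit formulas are given in Sect. 5, and some open questions in Sect. 6. The proofs are in the Appendix.

## 2 Minimax bias in case of known margins

Fix a symmetric tail copula $R_*$ with $0<R_*(1,1)<1$. Recall that tail copulas are concave, 2-increasing, homogeneous of order one, and nondecreasing and 1-Lipschitz in each argument. From now on, $\mathcal P$ is the class of distributions satisfying the following three conditions.

**Assumption $(\mathcal F)$** $X$ has a density which is continuous and positive at $x_0$. For some $M,\eta>0$, we have $|\overline F_j(z|x)-\overline F_j(z|x_0)|\le M\|x-x_0\|^\eta$ for all $z$, $x$ and $j=1,2$.

**Assumption $(\mathcal L)$** For all $u,v\ge0$, $C(pu,pv|x)/p\to R(u,v|x_0)$ as $(p,x)\to(0,x_0)$.

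**Assumption $(\mathcal S)$** For all $x$ near $x_0$, $C(\cdot,\cdot|x)\ge R_*$ on $[0,1]^2$.

The first two follow from the conditions of Theorem 2 of GGQ, imposed on all rays. By (3), so does the third, provided $R(\cdot,\cdot|x)\ge R_*$ near $x_0$. The copula $C$ itself need not be symmetric. Over $\mathcal P$, the target lies in an interval of length
$$\gamma(y):=\min(y_1,y_2)-R_*(y),$$
so an estimator which ignores the data achieves the bias $\gamma(y)/2$.

Let $I:=\{i:\|X_i-x_0\|\le h_n\}$, $N:=|I|$, $p:=k/n$, and
$$H(z_1,z_2):=\frac1N\sum_{i\in I}\mathbb 1_{\{\widetilde Y_i^{(1)}>z_1,\ \widetilde Y_i^{(2)}>z_2\}},\qquad z_1,z_2\in[-\infty,\infty].$$
Unless stated otherwise, we assume
$$h_n\to0,\qquad kh_n^d\to\infty,\qquad k/n\to0,\qquad h_n^\eta\, n/k\to0. \tag{4}$$
The choice $k=n/\log n$, $h_n=n^{-1/(2d)}$ satisfies (4) for every $\eta$. With known margins, we estimate $R(y|x_0)$ by $H(z_1,z_2)/p$, where $\overline F_j(z_j|x_0)=py_j$.

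**Theorem 1** *(i) If $\kappa=0$, then $\theta\gamma(y)/2\le B^0(y)\le\varepsilon(y_1+y_2)$.*

*(ii) If $\kappa>0$, then $B^0(y)=B(y)=\gamma(y)/2$.*

Thus, in the worst case over $\mathcal P$, any fixed fraction of arbitrary casewise outliers makes the data useless. Outliers in a single component cost only $O(\varepsilon)$, as long as the margins are known.

## 3 Minimax bias in case of unknown margins and one unreliable component

With unknown margins, all the largest recorded values of $Y^{(1)}$ may be false. Its extreme quantiles must then be inferred through $Y^{(2)}$. How well this can be done is measured by
$$\omega(t):=\inf_{s\ge0}\{1-R_*(1,s)+ts\},\qquad t\ge0. \tag{5}$$
This function is continuous, concave and nondecreasing, with $\min(t,1)\le\omega(t)\le1$. For $t\le1$, the point $(\omega(t),1-t)$ lies on the boundary of the dependency set of $R_*$ in the sense of Molchanov (2008). We have $\omega(0)=1-R_*(1,\infty)$ and, for every $s$,
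$$\omega(t)\ge\min\{1-R_*(1,s),\,ts\}. \tag{6}$$
Hence $\omega(t)/t\to\infty$ as $t\downarrow0$ if $R_*(1,s)<1$ for all $s$. Define
$$\Delta(y):=\max_{0\le t\le\theta}\{y_1\omega(t)-y_2t\}=\inf_{s\ge y_2}\{y_1-R_*(y_1,s)+\theta(s-y_2)\}. \tag{7}$$
The equality is the minimax theorem for $y_1-R_*(y_1,s)+t(s-y_2)$, which is convex in $s\ge0$ and affine in $t\in[0,\theta]$.

To construct the estimator, sort the observations in $I$ by decreasing second component. Let $S_z(l)$ be the number of those among the first $l$ whose first component exceeds $z$, divided by $(1-\varepsilon)Np$. With $l_0:=\lfloor Npy_2\rfloor$ and $\theta_n:=\theta+(kh_n^d)^{-1/4}$, put
$$\varphi(z):=S_z(l_0),\qquad \psi(z):=y_1-\max_{l_0\le l\le N}\Big\{S_z(l)-S_z(l_0)-\theta_n\frac{l-l_0}{Np}\Big\}.$$
Suppose that $z$ is the clean quantile with exceedance probability $py_1$. Then $\varphi(z)$ estimates $R(y|x_0)$ by counting joint exceedances. The statistic $\psi(z)$ does so by subtracting the other exceedances from $y_1$, after a discount for outliers. This quantile is unknown, but $\varphi$ decreases in $z$ and $\psi$ increases, so we can use their crossing value
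$$\check R_k(y|x_0):=\sup_z\,\min\{\varphi(z),\psi(z)\}.$$

**Theorem 2** *Let $\varepsilon>0$ and $\kappa=0$, and suppose that only the first component can be altered.*

*(i) Assume $(\mathcal F)$, $(\mathcal L)$, (4) and $R(\cdot,\cdot|x_0)\ge R_*$. Then, uniformly over adversaries,*
$$-o_{\mathbb P}(1)\le\check R_k(y|x_0)-R(y|x_0)\le\max\{\Delta(y),\theta y_2\}+o_{\mathbb P}(1).$$

*(ii) If $y_1\le y_2$, then $B^1(y)\ge\Delta(y)/2$. If $R_*$ is the tail copula of a regular copula, this remains true when $\mathcal P$ is restricted to responses which are independent of $X$ and have a regular copula.*

*(iii) If $y_1\le y_2$ and $\Delta(y)\ge\min\{\theta y_2,\gamma(y)\}$, then*
$$B^1(y)=\tfrac12\max_{0\le t\le\theta}\{y_1\omega(t)-y_2t\}.$$
*The condition on $\Delta(y)$ holds for all small $\varepsilon$ if $R_*(1,s)<1$ for all $s$.*

The contaminations used in (ii) produce independent observations from a mixture $(1-\varepsilon)F+\varepsilon F_c$. The lower bound therefore applies to the mixture model of GGQ with unrestricted $F_c$. The next result shows how far their estimator is from this bound.

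**Proposition 1** *For every $\varepsilon>0$ and $a<1$, there are $P\in\mathcal P$ and a contamination of its first component with the following property. The observed responses are independent, identically distributed and independent of $X$, their copula is regular, and their extremal coefficient exceeds that of $P$ by more than $a$.*

When their tuning sequences satisfy their Theorem 2 for these data, the estimator of GGQ converges to the contaminated extremal coefficient, whatever the divergence parameter. Its asymptotic error can thus be arbitrarily close to 1, the length of the whole parameter range.

## 4 Minimax bias in case of unknown margins and two unreliable components

Now the adversary chooses which component to alter. A condition on the far tail alone, as in Theorem 2 (i), no longer suffices.

**Proposition 2** *Let $\varepsilon>0$, and let $\Gamma,\Gamma'$ be any two survival copulas. There are $\tau>0$ and two distributions with continuous margins, whose survival copulas on $[0,\tau]^2$ are $\tau\Gamma(u/\tau,v/\tau)$ and $\tau\Gamma'(u/\tau,v/\tau)$, which can be contaminated with $\kappa=0$ to give identically distributed data.*

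So under (1) alone, with the sign of $\delta$ prescribed only near the origin, the tail copulas of any two regular copulas can be confused. The global inequality (3), through $(\mathcal S)$, removes this ambiguity. It allows each margin to be calibrated against the other at every level between the bulk and the tail.

For $\lambda\in[0,1)$, let $(M_1,M_2)$ be the bounded solution of
$$M_1(z_1)=\sup_{z_2}\{H(z_1,z_2)-\lambda M_2(z_2)\},\qquad M_2(z_2)=\sup_{z_1}\{H(z_1,z_2)-\lambda M_1(z_1)\}. \tag{8}$$
The right-hand sides define a contraction with constant $\lambda$ in the supremum norm. The solution therefore exists, is unique, and can be computed by iteration. Each $M_j$ is a nonincreasing right-continuous step function with $M_j(\infty)=0$. For $\lambda=0$, these are the empirical survival functions. For $\lambda>0$, exceedances of one component are counted only insofar as they come with large values of the other. We set
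$$q_j(t):=\inf\{z:M_j(z)\le t\},\qquad \widehat R_k(y|x_0):=\frac1pH\big(q_1(py_1),q_2(py_2)\big).$$

**Theorem 3** *Let $P\in\mathcal P$, $\lambda\in(0,1)$ and $m:=1-\omega(\lambda)-\varepsilon-\kappa$, and assume $\lambda m>\varepsilon$. In place of (4), assume only $h_n\to0$, $kh_n^d\to\infty$ and $p\le m$. Then, with probability tending to one, for all $y\in(0,1]^2$ and all adversaries,*
$$(1-\varepsilon-\kappa)R(y|x_0)-e_n\le\widehat R_k(y|x_0)\le\frac{R(y|x_0)+\varepsilon(y_1+y_2)}m+e_n,$$
*where*
$$e_n=b_n+O_{\mathbb P}\Big(\frac1{\sqrt{kh_n^d}}+\frac nk(\kappa+h_n^\eta)\Big),\qquad b_n:=\sup_{\substack{u,v\le1/m\\ \|x-x_0\|\le h_n}}\Big|\frac{C(pu,pv|x)}p-R(u,v|x_0)\Big|.$$

The fraction $\varepsilon$ is not multiplied by $n/k$, so the outliers may be far more numerous than the extremes used for estimation. After a rescaling, the estimator is minimax to first order.

**Theorem 4** *Let $\varepsilon>0$ and $\kappa=0$. For an absolute constant $c$ and all $y\in(0,1]^2$,*
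$$\big|B(y)-\tfrac12\min(y_1,y_2)\,\omega(\varepsilon)\big|\le c\,\{\varepsilon+\omega(\varepsilon)^2\}.$$
*In particular, if $R_*(1,s)<1=R_*(1,\infty)$ for all finite $s$, then $B(y)\sim\frac12\min(y_1,y_2)\,\omega(\varepsilon)$ and $B(y)/B^0(y)\to\infty$ as $\varepsilon\downarrow0$.*

The equivalence between known and unknown margins, which GGQ establish for their estimator on clean data, thus fails for the optimal bias.

Finally, we add a quantitative second order condition. For $K,\beta>0$, let $\mathcal P_\beta$ consist of the members of $\mathcal P$ such that, for $x$ near $x_0$,
$$|C(u,v|x)-R(u,v|x)|\le K\max(u,v)^{1+\beta}\quad\text{on }[0,1]^2 .$$

**Theorem 5** *Over $\mathcal P_\beta$, for all sufficiently small $\varepsilon+\kappa>0$,*
$$B^0(1,1)\asymp\varepsilon+\kappa^{\beta/(1+\beta)},\qquad B(1,1)\asymp\min\{\omega(\varepsilon),\varepsilon^{\beta/(1+\beta)}\}+\kappa^{\beta/(1+\beta)},$$
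*with constants depending only on $R_*$, $K$ and $\beta$.*

The casewise exponent $\beta/(1+\beta)$ is the analogue of the one found by Liu and Gao (2019) for density estimation under arbitrary contamination.

## 5 Examples

**Extreme value copulas.** All of them satisfy (3). Indeed, let $0<v\le u<1$, $a=-\log(1-u)$, $b=-\log(1-v)$ and $\ell=L(1,b/a)\ge1$. Since $b/a\le v/u$,
$$u+v-C(u,v)=1-e^{-a\ell}\le u\ell\le L(u,v).$$

**Logistic bounds.** For any $R_*$, the function
$$\Gamma_*(u,v):=R_*(u,v)+\frac{\{u-R_*(u,1)\}\{v-R_*(1,v)\}}{1-R_*(1,1)} \tag{9}$$
is a copula with $\Gamma_*\ge R_*$ and tail copula $R_*$. Take $R_*(u,v)=u+v-(u^r+v^r)^{1/r}$ with $r>1$. Then $u-R_*(u,1)=(1+u^r)^{1/r}-1\sim u^r/r$, and $\Gamma_*$ is regular, with index $2r-1$ and limit function proportional to $(uv)^r/R_*(u,v)$. Hence Theorem 2 (ii) holds inside the model of GGQ. With $r':=r/(r-1)$, Hölder duality gives $\omega(t)=\{1-(1-t)^{r'}\}^{1/r'}$ for $t\le1$, so
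$$B(y)\sim\tfrac12\min(y_1,y_2)\,(r'\varepsilon)^{1-1/r},\qquad\text{whereas}\qquad B^0(y)\asymp\varepsilon .$$

**The case $r=2$.** The logistic and Cauchy models simulated by GGQ both satisfy $R\ge R_*$ with $r=2$. Let $y_1\le y_2$ and $|y|:=(y_1^2+y_2^2)^{1/2}$. The concave function $y_1\sqrt{2t-t^2}-y_2t$ vanishes at zero and is maximal at $t_*=1-y_2/|y|$, where it equals $\gamma(y)=t_*|y|\ge t_*y_2$. The condition of Theorem 2 (iii) therefore holds for every $\varepsilon<1/2$. For the extremal coefficient, we obtain the whole curve
$$B^1(1,1)=\begin{cases}\dfrac{\sqrt{2\varepsilon-3\varepsilon^2}-\varepsilon}{2(1-\varepsilon)},&\varepsilon\le(3-\sqrt2)/7\approx0.227,\\[2mm](\sqrt2-1)/2,&\text{otherwise.}\end{cases}$$

| $\varepsilon$ | 1% | 5% | 10% | 20% | ignoring the data |
|---|---|---|---|---|---|
| $B^1(1,1)$ | 0.066 | 0.134 | 0.174 | 0.206 | 0.207 |

GGQ report that their procedure performs poorly with 20% of outliers. At that level, no estimator has a worst-case bias over this class appreciably below that of a constant.

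## 6 Concluding remarks

Under $(\mathcal S)$, a small fixed fraction of arbitrary errors in single components can be tolerated, at a price determined by the boundary of the dependency set. Several questions are not settled here.

- The exact curve. For two unreliable components, our result is exact only to first order, and Theorem 3 needs $\lambda m>\varepsilon$. For $r=2$ and $\kappa=0$, this covers $\varepsilon\le0.06$, with $\lambda=0.29$. For one unreliable component, we have not determined the exact value when $y_1>y_2$.
- Sampling error. Our optimality statements concern the asymptotic bias. We do not claim that the remainder $e_n$ has the best possible order in $n$.
- Higher dimensions. With more responses, each margin can be calibrated against several others, which may reduce the bias.

## Appendix

### Auxiliary results for the lower bounds

In all constructions, $X$ is uniform on a cube centered at $x_0$ and independent of the response. All conditions on the dependence in $x$ then hold trivially.

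**Lemma 1** *Consider two distributions of the response. Suppose that either*

*(a) they have the same second margin, and their conditional distributions of $Y^{(1)}$ given $Y^{(2)}$ are within total variation distance $\theta$; or*

*(b) they are within total variation distance $\kappa$.*

*Then they can be contaminated to give identically distributed data, by altering only first components in case (a). Hence, for every $n$, any estimator has under one of them an expected error of at least half the difference between their values of $L(y)$.*

*Proof* In case (a), let $Q,Q'$ be the conditional distributions. The measure $Q\vee Q'$ has mass at most $1+\theta=1/(1-\varepsilon)$. Its normalization $\overline Q$ therefore dominates $(1-\varepsilon)Q$ and $(1-\varepsilon)Q'$. When $D_i=1$, redraw the first component from $\{\overline Q-(1-\varepsilon)Q\}/\varepsilon$, respectively $\{\overline Q-(1-\varepsilon)Q'\}/\varepsilon$. Both yield $\overline Q$. Case (b) is the same, with joint distributions and $D_i=2$. The last claim is the triangle inequality. $\square$

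**Lemma 2** *Let $V$ be uniform on $(0,1)$, and let $T>0$ be bounded and independent of $V$, with mean $\mu$. Denote by $P_T$ the distribution of $(T/V,1/V)$, by $C_T$ its survival copula, and put $R_T(u,v):=\mathbb E\min(uT/\mu,v)$. Then $C_T\ge R_T$ on $[0,1]^2$, with equality for $u\le\mu/\operatorname{ess\,sup}T$. In particular, $R_T$ is the tail copula.*

*Proof* The margins are continuous. For $v\le1$, we have $\mathbb P(T/V>\mu/a,\ 1/V>1/v)=R_T(a,v)$. Thus
$$C_T\big(R_T(a,1),v\big)=R_T(a,v). \tag{10}$$
Now $R_T(a,1)$ increases continuously from 0 to 1. It is at most $a$, and equals $a$ when $a\le\mu/\operatorname{ess\,sup}T$. $\square$

Our least favorable pairs are as follows. For $0<t<w<1$, let
$$T':=\frac{1-w}{1-t},\qquad T:=\begin{cases}T'&\text{with probability }1-t,\\ w/t&\text{with probability }t.\end{cases} \tag{11}$$
The conditional distributions of $Y^{(1)}$ under $P_T$ and $P_{T'}$ are within distance $t$. Moreover $\mathbb ET=1$, $C_{T'}=R_{T'}=\min$, and
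$$R_T(u,v)=\min\{u,\ v,\ (1-w)u+tv\}. \tag{12}$$
By (5), $R_T\ge R_*$ if and only if $w\le\omega(t)$. In that case, both distributions belong to $\mathcal P$.

**Lemma 3** *Let $T>0$ take finitely many values, and let $W$ be independent of $T$ and uniform on $[1-\sigma,1+\sigma]$, with $0<\sigma<1$.*

*(i) If $\Gamma$ is regular and $0<\tau<1$, then $(1-\tau)C_{TW}+\tau\Gamma$ is regular.*

*(ii) We have $|R_{TW}(1,s)-R_T(1,s)|\le\sigma$. If $R_T(1,s)\ge R_*(1,s)$ for all $s$, with strict inequality at the values of $T/\mu$, then $R_{TW}\ge R_*$ for small $\sigma$.*

*Proof* (i) The tail copula of the mixture is $R=(1-\tau)R_{TW}+\tau R_\Gamma$, and
$$R\,\delta=(1-\tau)(C_{TW}-R_{TW})+\tau R_\Gamma\delta_\Gamma>0 .$$
By Lemma 2, $\delta=(\tau R_\Gamma/R)\,\delta_\Gamma$ near the origin. The factor $\tau R_\Gamma/R$ is positive, bounded, continuous and homogeneous of order zero. It extends continuously to the axes, since $R_\Gamma$ and $R$ have positive limits at $(1,\infty)$ and $(\infty,1)$. So $\delta$ inherits the regular variation of $\delta_\Gamma$, and the function $e$ in (2) agrees with that of $\Gamma$ for large arguments.

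For the continuity of $e$, it remains to show that $C_{TW}$ is continuously differentiable along rays. The variable $Z:=TW/\mu$ has a piecewise constant density, with left endpoint $z_0>0$. By (10), at $u=R_{TW}(a,1)$ with $a<1/z_0$,
$$\partial_1C_{TW}(u,v)=\frac{\mathbb E[Z;\,aZ<v]}{\mathbb E[Z;\,aZ<1]},\qquad\partial_2C_{TW}(u,v)=\mathbb P(aZ>v).$$
These extend continuously to $(0,1]^2\setminus\{(1,1)\}$, because the numerator vanishes near any point $(1,v)$ with $v<1$. On the diagonal, as $a\uparrow1/z_0$, we have $1-v=\mathbb E(1-aZ)_+=O((1-az_0)^2)$, while the denominator is of exact order $1-az_0$. Both derivatives then tend to 1, which settles the corner.

(ii) The first claim is immediate. Since $\mathbb EW=1$, we have $R_{TW}(1,s)=R_T(1,s)$ unless $|s-a|\le\sigma a$ for some value $a$ of $T/\mu$. Near these values, use the strict inequality and continuity. $\square$

### Auxiliary results for the upper bounds

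Given $I$, the clean responses in $I$ are independent and identically distributed, with continuous marginal survival functions $G_1,G_2$. Put $U_i:=G_1(Y_i^{(1)})$ and $V_i:=G_2(Y_i^{(2)})$, and let $C_n$ be their joint distribution function. By $(\mathcal F)$, $|G_j-\overline F_j(\cdot|x)|\le2Mh_n^\eta$ when $\|x-x_0\|\le h_n$. Since copulas are Lipschitz,
$$\big|C_n(u,v)-\mathbb E\big[C(u,v|X)\,\big|\,\|X-x_0\|\le h_n\big]\big|\le\rho_n:=4Mh_n^\eta . \tag{13}$$
Under $(\mathcal L)$ and (4), it follows that $C_n(pu,pv)/p\to R(u,v|x_0)$. The convergence here and in $(\mathcal L)$ is locally uniform, again by the Lipschitz property.

Write $(\pi_0,\pi_1,\pi_2):=(1-\varepsilon-\kappa,\varepsilon,\kappa)$ and
$$\zeta:=\max_{j}\ \sup_{u,v\in[0,1]}\frac{\big|N^{-1}\#\{i\in I:D_i=j,\,U_i\le u,\,V_i\le v\}-\pi_jC_n(u,v)\big|}{\max\{p,\min(u,v)\}} .$$
This variable does not depend on the adversary. By continuity of $C_n$, it also controls the counts with strict inequalities.

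**Lemma 4** *Assume $(\mathcal F)$, $h_n\to0$ and $kh_n^d\to\infty$. Then $\zeta=O_{\mathbb P}((kh_n^d)^{-1/2})$.*

*Proof* We use Theorems 2.6.4 and 2.14.1 of van der Vaart and Wellner (1996). For a measurable VC class of subsets of a set $E$, they bound the expected squared supremum of the difference between empirical and true probabilities by $c\,\mathbb P(E)/N$, where $c$ depends only on the VC index. The sets in the definition of $\zeta$ with $\min(u,v)\le2^{l+1}p$ lie in a set of probability at most $2^{l+2}p$. Splitting dyadically in $\min(u,v)$ gives
$$\mathbb E(\zeta^2|I)\le\sum_{l\ge0}\frac{c\,2^{l+2}p}{N4^lp^2}=\frac{8c}{Np}.$$
Finally, $N/(nh_n^d)$ converges in probability to a positive constant. $\square$

Let $\kappa_n$ be the fraction of $i\in I$ with $D_i=2$. For all $z_1,z_2$, with $u=G_1(z_1)$ and $v=G_2(z_2)$, every adversary satisfies
$$H(z_1,z_2)\ge\pi_0C_n(u,v)-\zeta\max\{p,\min(u,v)\}, \tag{14}$$
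$$H(z_1,z_2)\le\pi_0C_n(u,v)+\varepsilon(u+v)+\kappa_n+3\zeta\max(p,u,v), \tag{15}$$
$$H(z_1,z_2)\le(1+2\zeta)u+(\varepsilon+\zeta)v+\kappa_n+3\zeta p. \tag{16}$$
For (14), count only the observations with $D_i=0$. For (15), note that an observation with $D_i=1$ counted by $H$ has at least one clean component above its threshold. For (16), an observation with $D_i\le1$ counted by $H$ either has $Y_i^{(1)}>z_1$, or has $D_i=1$ and $Y_i^{(2)}>z_2$. Inequality (16) also holds with $u$ and $v$ interchanged.

When bounding a minimax bias, we truncate the final estimator of $R(y|x_0)$ to $[0,1]$. Bounds in probability then give bounds in expectation.

### Proof of Theorem 1

(i) At the known quantiles, $|G_j(z_j)-py_j|\le Mh_n^\eta=o(p)$. By (14) and (15), the estimator lies between $(1-\varepsilon)R(y|x_0)$ and $(1-\varepsilon)R(y|x_0)+\varepsilon(y_1+y_2)$, up to $o_{\mathbb P}(1)$. For the lower bound, apply Lemma 1 (a) to the copulas $\min$ and $(1-\theta)\min+\theta\Gamma_*$, with common margins and $\Gamma_*$ as in (9).

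(ii) For a copula $\Gamma$, let $\Gamma^\sigma$ be the ordinal sum (Nelsen 2006) equal to $\sigma\Gamma(u/\sigma,v/\sigma)$ on $[0,\sigma]^2$ and to $\min(u,v)$ elsewhere. It has the same tail copula as $\Gamma$, and is within total variation distance $\sigma$ of $\min$. Since $\Gamma_*^\kappa\ge R_*$, Lemma 1 (b) applied to $\min$ and $\Gamma_*^\kappa$ gives $B^0(y)\ge\gamma(y)/2$. A constant estimator gives $B(y)\le\gamma(y)/2$. $\square$

### Proof of Theorem 2

(i) Write $R=R(\cdot|x_0)$, and choose $z^\circ$ with $G_1(z^\circ)=py_1$. Since $\varphi$ is nonincreasing and $\psi$ is nondecreasing,
$$\min\{\varphi(z^\circ),\psi(z^\circ)\}\le\check R_k(y|x_0)\le\max\{\varphi(z^\circ),\psi(z^\circ)\}. \tag{17}$$
We work on the event $8\zeta\le\min(1,\theta_n-\theta)$, whose probability tends to one by Lemma 4.

Let $v_l$ be the $l$th smallest $V_i$, with $v_0=0$, and let $s_l:=l/(Np)$. Then $|v_l/p-s_l|\le2\zeta(1+v_l/p)$, whence
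$$1+v_l/p\le2(1+s_l),\qquad|v_l/p-s_l|\le4\zeta(1+s_l).$$
Split $S_{z^\circ}=S^0+S^1$ according to the marks. For all $l$, we have $|S^0(l)-C_n(py_1,v_l)/p|\le2\zeta$. Therefore
$$\max_lS^0(l)\le y_1+2\zeta,\qquad S^0(\lfloor Nps\rfloor)=R(y_1,s)+o_{\mathbb P}(1)\quad\text{for each fixed }s. \tag{18}$$

Let $A(l)$ be the number of marks equal to 1 among the first $l$ observations, divided by $(1-\varepsilon)Np$. Then $|A(l)-\theta s_l|\le8\zeta(1+s_l)$. The increments of $S^1$ lie between 0 and those of $A$. Together with (18), this gives
$$R(y)-o_{\mathbb P}(1)\le\varphi(z^\circ)\le R(y)+\theta y_2+o_{\mathbb P}(1).$$
It also gives, for all $l\ge l_0$,
$$S^1(l)-S^1(l_0)-\theta_n(s_l-s_{l_0})\le16\zeta(1+s_{l_0})+(8\zeta+\theta-\theta_n)(s_l-s_{l_0})\le32\zeta .$$
By (18), the maximum defining $\psi(z^\circ)$ is thus at most $y_1-R(y)+o_{\mathbb P}(1)$, so $\psi(z^\circ)\ge R(y)-o_{\mathbb P}(1)$.

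Conversely, take $l=\lfloor Nps\rfloor$ for a fixed $s\ge y_2$, and discard the nonnegative increment of $S^1$. Then
$$\psi(z^\circ)\le R(y)+y_1-R(y_1,s)+\theta(s-y_2)+o_{\mathbb P}(1).$$
Since $R\ge R_*$ and $s$ is arbitrary, (7) yields $\psi(z^\circ)\le R(y)+\Delta(y)+o_{\mathbb P}(1)$. Now apply (17).

(ii) We may assume $\Delta(y)>0$. Since $y_1\le y_2$ and $\omega$ is continuous, we can choose $0<t<\theta$ and $t<w<\omega(t)$ with $wy_1-ty_2$ arbitrarily close to $\Delta(y)$. The distributions $P_T$ and $P_{T'}$ from (11) belong to $\mathcal P$. By (12), their tail copulas at $y$ differ by at least $wy_1-ty_2$. Lemma 1 (a) gives the bound.

Suppose now that $R_*$ is the tail copula of a regular $\Gamma$. Then $R_*<\Gamma\le\min$ on $(0,1]^2$, so $R_*(1,s)<\min(1,s)$ for all $s>0$. At the values $s$ of $T$, we have $R_T(1,s)=\min(1,s)$, and $R_{T'}=\min$ everywhere. Lemma 3 (ii) therefore applies to both variables.

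Keep the margins of $P_{TW}$ and $P_{T'W}$, and replace their copulas by $(1-\tau)C_{TW}+\tau\Gamma$ and $(1-\tau)C_{T'W}+\tau\Gamma$. These are regular and, for small $\sigma$, dominate $R_*$. The conditional distributions of $Y^{(1)}$ are within distance $t+\tau$, which is at most $\theta$ for small $\tau$. Apply Lemma 1 (a) and let $\sigma,\tau\downarrow0$.

(iii) If $\Delta(y)\ge\theta y_2$, estimate $R(y|x_0)$ by $\check R_k(y|x_0)-\Delta(y)/2$ and use (i). If $\Delta(y)\ge\gamma(y)$, use a constant. The last assertion follows from (6). $\square$

### Proofs of Propositions 1 and 2

For Proposition 1, take (11) with $t$ close to 0 and $w$ close to 1. Let $P:=P_{T'W}$. Since $R_*(1,1)<1$, Lemmas 2 and 3 (ii) show that $P\in\mathcal P$ for small $\sigma$. Let $Q$ have the margins of $P_{TW}$ and the regular copula $(1-\tau)C_{TW}+\tau\Gamma$, where $\Gamma$ is any regular copula.

The conditional distribution of $Y^{(1)}$ under $Q$ dominates $(1-\tau)(1-t)$ times that under $P$. Hence $Q$ is an admissible contamination of $P$ if $t+\tau\le\varepsilon$. By (12), its extremal coefficient exceeds that of $P$ by at least $w-t-\tau-2\sigma$. $\square$

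For Proposition 2, let $\Lambda_{ab}$ be the uniform distribution on the square $E_{ab}:=(a,a+1)\times(b,b+1)$. Let $\Gamma_{12}$ and $\Gamma'_{21}$ be the distributions on $E_{12}$ and $E_{21}$ with uniform margins and survival copulas $\Gamma$ and $\Gamma'$. With $\nu:=\varepsilon/2$ and $\tau:=\varepsilon\nu$, put
$$P:=(1-\nu-\tau)\Lambda_{00}+\nu\Lambda_{01}+\tau\Gamma_{12},\qquad P':=(1-\nu-\tau)\Lambda_{00}+\nu\Lambda_{10}+\tau\Gamma'_{21}.$$
Their survival copulas on $[0,\tau]^2$ are as required.

Under $P$, the observations in $E_{01}$ with $D_i=1$ have mass $\tau$. Redraw their first component so that they follow $\Gamma'_{21}$. Those in $E_{00}$ with $D_i=1$ have mass $\varepsilon(1-\nu-\tau)\ge\nu$. Add 1 to the first component of a random part of them, of mass $\nu-\tau$. The observed distribution is
$$(1-2\nu)\Lambda_{00}+(\nu-\tau)(\Lambda_{01}+\Lambda_{10})+\tau\Gamma_{12}+\tau\Gamma'_{21}.$$
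By symmetry, it is also obtained from $P'$ by altering second components. $\square$

### Proof of Theorem 3

Put $m':=m-3\zeta$ and $b:=(\kappa_n+\rho_n+3\zeta p)/(1-\lambda)$. By Lemma 4, with probability tending to one, $m'\ge m/2$ and $\lambda m'\ge\varepsilon+\zeta$. We claim that on this event
$$m'G_j(z)-b\le M_j(z)\le(1+2\zeta)G_j(z)+b\qquad\text{for all }z\text{ and }j=1,2. \tag{19}$$
The pairs of functions satisfying (19) form a closed set, which contains $(G_1,G_2)$. It suffices to show that the contraction in (8) maps this set into itself. Let $M_2$ be any function satisfying (19), and write $u=G_1(z_1)$ and $v=G_2(z_2)$.

By (16), for every $z_2$,
$$H(z_1,z_2)-\lambda M_2(z_2)\le(1+2\zeta)u+(\varepsilon+\zeta-\lambda m')v+\kappa_n+3\zeta p+\lambda b\le(1+2\zeta)u+b .$$

For the lower bound, let $s$ attain the infimum defining $\omega(\lambda)$. Then $\lambda s\le1$ and $\pi_0R_*(1,s)-\lambda s\ge m$. Choose $z_2$ with $v=\min(su,1)$. For large $n$, we have $C_n(u,v)\ge uR_*(1,s)-\rho_n$. This follows from $(\mathcal S)$ and (13) if $su\le1$, and from $C_n(u,1)=u$ otherwise. By (14),
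$$H(z_1,z_2)-\lambda M_2(z_2)\ge\pi_0uR_*(1,s)-\rho_n-\zeta(u+p)-\lambda(1+2\zeta)su-\lambda b\ge m'u-b .$$
The second equation in (8) is handled in the same way, since $R_*$ is symmetric. This proves (19).

Next, $M_j(q_j(t))\le t$, and $M_j(z)>t$ for $z<q_j(t)$. By (19) and the continuity of $G_j$,
$$\frac{py_j-b}{1+2\zeta}\le G_j\big(q_j(py_j)\big)\le\frac{py_j+b}{m'} .$$
Insert these bounds in (14) and (15), and use (13), the monotonicity and Lipschitz property of $C_n$, and the homogeneity of $R$. We obtain the stated inequalities with
$$e_n=b_n+c\Big(\zeta+\frac{\kappa_n+\rho_n}p\Big), \tag{20}$$
where $c$ depends only on lower bounds for $m$ and $1-\lambda$. Lemma 4 and $\mathbb E(\kappa_n|I)=\kappa$ complete the proof. $\square$

### Proof of Theorem 4

By symmetry, assume $y_1\le y_2$. Theorem 2 (ii), with $t=\varepsilon$ in (7), gives $B(y)\ge B^1(y)\ge\{y_1\omega(\varepsilon)-\varepsilon\}/2$.

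For the upper bound, put $a:=\omega(\varepsilon)+\varepsilon$. The claim is trivial if $a>1/5$. Otherwise, take $\lambda:=\varepsilon(1+2a)$. By concavity, $\omega(\lambda)\le(1+2a)\omega(\varepsilon)$, so $m\ge1-a-2a^2$ and
$$\lambda m\ge\varepsilon(1+a-4a^2-4a^3)>\varepsilon .$$
Theorem 3 applies, with $e_n=o_{\mathbb P}(1)$ under (4). Since $R(y|x_0)\le y_1$, the estimator $\frac{1+m}2\widehat R_k(y|x_0)$ has asymptotic error at most
$$\frac{y_1(1-m)}{2m}+\frac{2\varepsilon}m\le\frac{y_1\omega(\varepsilon)}2+c\{\varepsilon+\omega(\varepsilon)^2\}.$$
The last assertion follows from $\omega(0)=0$, (6) and Theorem 1. $\square$

### Proof of Theorem 5

*Upper bounds.* Let $p=\kappa^{1/(1+\beta)}$ be fixed as $n\to\infty$, or use (4) if $\kappa=0$. By $(\mathcal L)$, $R(\cdot|x)\to R(\cdot|x_0)$ locally uniformly as $x\to x_0$. So for fixed $p$, we have $\limsup_nb_n\le Km^{-1-\beta}p^\beta$ on $\mathcal P_\beta$. Also $\kappa_n\to\kappa$ in probability. With known margins, (14) and (15) give an error $O(\varepsilon+\kappa^{\beta/(1+\beta)})$.

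With unknown margins, suppose first that $\varepsilon>0$ and $\omega(0)=0$, and take $\lambda=2\varepsilon$. For small $\varepsilon+\kappa$, we have $m>1/2$ and $1-m\le3\omega(\varepsilon)+\kappa$. Theorem 3 and (20) give an error $O(\omega(\varepsilon)+\kappa^{\beta/(1+\beta)})$.

In all cases we may instead take $\lambda=0$ and $p=(\varepsilon+\kappa)^{1/(1+\beta)}$. The fraction of altered observations in $I$ is at most $\varepsilon+\kappa+o_{\mathbb P}(1)$. Hence $H$, $M_1$ and $M_2$ are uniformly within $\varepsilon+\kappa+o_{\mathbb P}(1)$ of $C_n(G_1,G_2)$, $G_1$ and $G_2$. The asymptotic error is then at most
$$3(\varepsilon+\kappa)/p+Kp^\beta=O\big((\varepsilon+\kappa)^{\beta/(1+\beta)}\big).$$
This bound suffices when $\varepsilon=0$ or $\omega(0)>0$. Otherwise, use the better of the two estimators.

*Lower bounds.* Choose $s_0>1$ with $R_*(1,s_0)<1$. By (6), $\omega(t)\ge s_0t$ for small $t$. For the pair (11), Lemma 2 and (12) give
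$$0\le C_T(u,v)-R_T(u,v)\le wu\,\mathbb 1_{\{u>t/w\}} .$$
So $P_T\in\mathcal P_\beta$ whenever $w\le\omega(t)$ and $w^{1+\beta}\le Kt^\beta$. For $\varepsilon>0$, take $t=\varepsilon$ and $w=\min\{\omega(\varepsilon),(K\varepsilon^\beta)^{1/(1+\beta)}\}$. For small $\varepsilon$, we have $s_0\varepsilon\le w<1$, and Lemma 1 (a) gives
$$B(1,1)\ge(w-\varepsilon)/2\ge(1-1/s_0)\,w/2 .$$

For the remaining terms, fix $0<t<w<\omega(t)$ and compare $\min$ with $(1-\alpha)\min+\alpha C_T^\sigma$, with common margins. The latter copula dominates $R_*$. It equals its tail copula when $\max(u,v)\le\sigma t/w$, and exceeds it by at most $\alpha\max(u,v)$ elsewhere. It thus belongs to $\mathcal P_\beta$ if $\alpha\le K(\sigma t/w)^\beta$. The two extremal coefficients differ by $\alpha(w-t)$.

The total variation distance between the two copulas is at most $\alpha\sigma$. Taking $\sigma=\kappa^{1/(1+\beta)}$ and $\alpha=\min\{1,K(t/w)^\beta\}\sigma^\beta$ in Lemma 1 (b) gives a lower bound of order $\kappa^{\beta/(1+\beta)}$ for $B^0(1,1)$, and hence for $B(1,1)$. Taking $\sigma=1$ and $\alpha=\varepsilon$ in Lemma 1 (a) gives a lower bound of order $\varepsilon$ for $B^0(1,1)$. $\square$
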